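\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Unimodality and Worst-case Datasets for\\ Subsampled Mechanisms under Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lebeda, Regehr, Kamath and Steinke showed by example that a subsampled mechanism can lose its worst-case pair of datasets after two steps of composition, because its add and remove privacy curves cross. We determine which mechanisms behave in this way.

Our main result concerns symmetric mechanisms whose likelihood ratio has a finite third moment. A worst-case pair exists for two steps at all sampling rates if and only if an explicit exponential tilt of the privacy loss distribution is unimodal. Equivalently, the privacy loss is that of a mixture of logistic mechanisms. For $\eps_0$-DP mechanisms with $\eps_0\le 1/2$, the same criterion is necessary and sufficient for every number of steps $k\ge2$. For larger $\eps_0$ we prove this in an explicit range of sampling rates. We also show that, at a fixed rate, the curves of a symmetric pure DP mechanism with non-lattice loss stop crossing after finitely many steps. This includes the Laplace mechanism. For randomized response the crossing can recur infinitely often.
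\end{abstract}

\section{Introduction}

Numerical privacy accountants compute the privacy curve of a composed mechanism from a pair of distributions that describes one step \cite{SMM19,KJH20,GLW21,ZDW22}. For a subsampled mechanism under the add/remove relation there are two such pairs, one for removing a data point and one for adding it. In a single step, removal is the worse of the two for every $\eps\ge0$. It is therefore tempting to compose only the pair for removal.

Lebeda, Regehr, Kamath and Steinke \cite[Proposition 11]{LRKS24} showed that this shortcut can understate the privacy loss. They proved that the two curves cross for two steps of subsampled randomized response, so that no pair of datasets is worst for all $\eps\geq 0$. They observed the same for the Laplace mechanism by simulation, and conjectured that it never happens for the Gaussian mechanism. These examples do not tell us which feature of a mechanism causes the crossing. Both counterexamples satisfy pure differential privacy, for instance, and one could suspect that bounded privacy loss is to blame.

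We replace the examples by a criterion. Take the privacy loss distribution of the mechanism before subsampling and multiply it by $e^{-s/2}$, where $s$ is the value of the loss. We call the result the \emph{Hellinger measure}. It is even when the mechanism is symmetric, and the criterion is that it be unimodal. The results are as follows.

\begin{itemize}
\item In Section~\ref{sec:main} we state the characterization. We also show that the logistic mechanism has a uniform Hellinger measure and generates all the unimodal ones.
\item In Section~\ref{sec:necessary} we show that \emph{every} symmetric mechanism that violates the criterion, and satisfies a moment condition, loses its worst-case pair in two steps with suitable sampling rates. For the discrete Gaussian mechanism the number of crossings is unbounded.
\item In Section~\ref{sec:two} we prove the converse for two steps, at all sampling rates. In Section~\ref{sec:many} we extend it to any number of steps of an $\eps_0$-DP mechanism. The rates are arbitrary if $\eps_0\le1/2$ and are restricted otherwise. Thus there are pure DP mechanisms for which the shortcut is always exact.
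\item In Section~\ref{sec:long} we consider long compositions at a fixed rate, where the two counterexamples of \cite{LRKS24} turn out to differ. The Laplace mechanism has a worst-case pair for all large $k$. Their randomized response mechanism has none for infinitely many $k$.
\end{itemize}

\section{Preliminaries}

The hockey-stick divergence of order $\alpha\ge0$ is $H_\alpha(P\|Q)=\sup_E\,(P(E)-\alpha Q(E))$. The privacy curve of a mechanism $\M$ is the supremum of $H_{e^\eps}(\M(D)\|\M(D'))$ over ordered pairs of neighbouring datasets. A \emph{worst-case pair} is an ordered pair that attains the supremum for all $\eps\ge0$ simultaneously. A pair of distributions $(P,Q)$ \emph{dominates} $\M$ if $H_\alpha(\M(D)\|\M(D'))\le H_\alpha(P\|Q)$ for all neighbours and all $\alpha\ge0$.

We treat two sampling schemes together. Poisson subsampling at rate $\gamma$ keeps each data point independently with probability $\gamma$. Sampling without replacement (WOR) at rate $\gamma$ draws a uniform batch of size $\gamma n$ from a dataset of size $n$ or $n-1$. A \emph{schedule} is a vector $(\gamma_1,\dots,\gamma_k)\in(0,1]^k$. It describes the composition whose $i$th step runs $\M$ on a fresh batch of rate $\gamma_i$. Compositions are always analyzed under the add/remove relation.

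\begin{definition}[Symmetric Mechanism]
Let $P\ne Q$ be mutually absolutely continuous distributions. A mechanism $\M$ is \emph{symmetric} with pair $(P,Q)$ if the following hold.
\begin{enumerate}
\item $H_\alpha(P\|Q)=H_\alpha(Q\|P)$ for all $\alpha\ge0$.
\item $(P,Q)$ dominates $\M$, under add/remove in the Poisson case and under substitution in the WOR case.
\item There are data points $x,x'$ such that the output distribution is $Q$ on batches consisting of copies of $x$, and $P$ on batches consisting of copies of $x$ and one $x'$. In the WOR case the outputs may be relabelled depending on the batch size.
\end{enumerate}
Such a mechanism is $\eps_0$-DP if $|\ln(dP/dQ)|\le\eps_0$ almost surely.
\end{definition}

This covers bounded sums with Gaussian, Laplace or logistic noise, counts with discrete Gaussian noise \cite{CKS20}, and the randomized response mechanism of \cite{LRKS24}.

\begin{definition}[Hellinger Measure]
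Let $P,Q$ be mutually absolutely continuous and let $L=\ln(dP/dQ)$. The \emph{Hellinger measure} of $(P,Q)$ is the finite measure on $\R$ given by
\[
m(A)=\E_Q[e^{L/2}\one\{L\in A\}]=\E_P[e^{-L/2}\one\{L\in A\}].
\]
\end{definition}

The Hellinger measure of a product of pairs is the convolution of their Hellinger measures. We have $\int e^{\pm s/2}m(ds)=1$, and in particular
\begin{equation}\label{eq:balance}
\int\sinh(s/2)\,m(ds)=0.
\end{equation}
For a finite measure $\mu$, which we identify with its density when it has one, define
\[
F_\mu(x)=\int e^{-|x-s|/2}\mu(ds),\qquad \Delta_\mu(x)=F_\mu(-x)-F_\mu(x).
\]
In the sense of distributions,
\begin{equation}\label{eq:ode}
F_\mu''=\tfrac14F_\mu-\mu .
\end{equation}
For every real $\eps$ the two divergences can be read off from $F_m$:
\begin{equation}\label{eq:curves}
\begin{aligned}
1-H_{e^\eps}(P\|Q)&=\E_Q\min\{e^L,e^\eps\}=e^{\eps/2}F_m(\eps),\\
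1-H_{e^\eps}(Q\|P)&=\E_Q\min\{1,e^{\eps+L}\}=e^{\eps/2}F_m(-\eps).
\end{aligned}
\end{equation}
By (\ref{eq:ode}) and (\ref{eq:curves}), the Hellinger measure of a symmetric mechanism is even.

Finally, a finite measure is \emph{unimodal} if, apart from a possible atom at one point, it has a density that is nondecreasing to the left of that point and nonincreasing to the right of it. An even measure is unimodal exactly when it has a nonincreasing density on $(0,\infty)$.

\section{Related Work}

We rely on the framework of dominating pairs of Zhu, Dong and Wang. Write $P_\gamma=(1-\gamma)Q+\gamma P$.

\begin{theorem}[Following Theorems 10 and 11 of \cite{ZDW22}]\label{thm:zdw}
Let $\M$ be symmetric with pair $(P,Q)$. The composition with schedule $(\gamma_1,\dots,\gamma_k)$ is dominated by $(P_{\gamma_1}\times\dots\times P_{\gamma_k},\,Q^k)$ under the remove relation, and by the reversed pair under the add relation.
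\end{theorem}

A dataset of copies of $x$, with and without one $x'$, attains both bounds, as in \cite[Proposition 9]{LRKS24}. The remove and add curves are therefore
\[
\delta_R(\eps)=H_{e^\eps}(P_{\gamma_1}\times\dots\times P_{\gamma_k}\|Q^k),\qquad
\delta_A(\eps)=H_{e^\eps}(Q^k\|P_{\gamma_1}\times\dots\times P_{\gamma_k}),
\]
and the add/remove curve is their maximum. Every ordered pair of neighbours is of one of the two types. So a worst-case pair exists if and only if $\delta_R-\delta_A$ does not take both signs on $[0,\infty)$. Let $m^\gamma$ denote the Hellinger measure of $(P_\gamma,Q)$. Then (\ref{eq:curves}) gives
\begin{equation}\label{eq:gap}
\delta_R(\eps)-\delta_A(\eps)=e^{\eps/2}\,\Delta_{m^{\gamma_1}*\dots*m^{\gamma_k}}(\eps).
\end{equation}

The closest work is \cite{LRKS24}, described above. The ordering of the curves for one step is known \cite[Proposition 30]{ZDW22}. Mironov, Talwar and Zhang \cite[Theorem 5]{MTZ19} order the R\'enyi divergences of the two directions. That ordering survives composition, but it also holds for the counterexamples of \cite{LRKS24}, so it does not order the curves.

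Mu, Pomatto, Strack and Tamuz \cite{MPST21} use large deviations to turn R\'enyi inequalities into domination of long products. Section~\ref{sec:long} follows their strategy for $\eps$ of order $k$. Their theorem itself does not apply, because $\Delta_\mu$ is odd and so neither of our pairs dominates the other at all real $\eps$.

The Hellinger measure is a form of the classical Hellinger transform \cite{Tor91}. Transform identities related to (\ref{eq:curves}) appear in \cite{MPST21,CJS24}. For the logistic mechanism and its trade-off function see \cite[Appendix F]{CPA26} and the references there.

\section{Mechanisms that Keep a Worst-case Pair of Datasets}\label{sec:main}

We now state the characterization. The first theorem is for two steps, the number used in the counterexamples of \cite{LRKS24}.

The \emph{logistic pair} with shift $a\ge0$ consists of the standard logistic distribution $Q$ and its translate $P$ by $a$. It arises from adding logistic noise of scale $1/a$ to a query of sensitivity one. A \emph{logistic mixture} draws $a$ from a distribution $\pi$ on $[0,\infty)$, publishes it, and then uses the logistic pair with shift $a$.

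\begin{theorem}\label{thm:two}
Let $\M$ be symmetric with pair $(P,Q)$, and suppose that $\E_Q[(dP/dQ)^3]<\infty$. The following are equivalent.
\begin{enumerate}
\item Every schedule of length two has a worst-case pair of datasets.
\item Every schedule of length two satisfies $\delta_R(\eps)\ge\delta_A(\eps)$ for all $\eps\ge0$.
\item The Hellinger measure of $(P,Q)$ is unimodal.
\item $(P,Q)$ has the privacy loss distribution of a logistic mixture.
\end{enumerate}
\end{theorem}

For longer schedules, call a rate $\gamma\in(0,1]$ \emph{admissible} for $\eps_0$ if
\[
\eps_0\le\tfrac12,\qquad\text{or}\qquad\gamma=1,\qquad\text{or}\qquad\frac{\gamma}{1-\gamma}\le2e^{-3\eps_0}.
\]

\begin{theorem}\label{thm:many}
Let $\M$ be symmetric and $\eps_0$-DP, and fix any $k\ge2$. Consider the schedules of length $k$ with at most one inadmissible rate. (If $\eps_0\le1/2$, these are all schedules of length $k$.) They all have a worst-case pair of datasets if and only if the Hellinger measure of $\M$ is unimodal. In that case they all satisfy $\delta_R(\eps)\ge\delta_A(\eps)$ for every $\eps\ge0$.
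\end{theorem}

The criterion is easy to check, as Table~\ref{tab:examples} shows. The logistic and Laplace mechanisms both have a constant density on an interval, and only the two atoms at its ends separate them.

\begin{table}[ht]
\centering
\caption{Hellinger measures, up to a constant factor. Here $a$ is the sensitivity divided by the noise scale, and $\boldsymbol\delta_s$ is a unit mass at $s$.}\label{tab:examples}
\begin{tabular}{lll}
Mechanism & Hellinger measure & Unimodal\\\hline
Logistic & $\one_{[-a,a]}(s)\,ds$ & yes\\
Gaussian & $e^{-s^2/(2a^2)}\,ds$ & yes\\
Laplace & $\one_{[-a,a]}(s)\,ds+2\boldsymbol\delta_{-a}+2\boldsymbol\delta_a$ & no\\
Randomized response & two atoms & no\\
Discrete Gaussian & infinitely many atoms & no
\end{tabular}
\end{table}

We begin the proofs with the equivalence of the last two conditions of Theorem~\ref{thm:two}. Put $\ell_\gamma(s)=\ln(1-\gamma+\gamma e^s)$. The privacy loss of $(P_\gamma,Q)$ is $\ell_\gamma(L)$, so
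\begin{equation}\label{eq:subsample}
\int f\,dm^\gamma=\int f(\ell_\gamma(s))\,e^{(\ell_\gamma(s)-s)/2}\,m(ds).
\end{equation}
In particular $m^\gamma$ depends linearly on $m$.

\begin{lemma}\label{lem:logistic}
Let $m_a$ be the Hellinger measure of the logistic pair with shift $a$, so that $m_0=\boldsymbol\delta_0$.
\begin{enumerate}
\item For $a>0$, the measure $m_a^\gamma$ is supported on $[\ell_\gamma(-a),\ell_\gamma(a)]$, where it has the nonincreasing density
\[
\frac{\sqrt\gamma}{4\sinh(a/2)}\bigl(1-(1-\gamma)e^{-x}\bigr)^{-3/2}.
\]
\item An even Hellinger measure $m$ is unimodal if and only if $m=\int m_a\,\pi(da)$ for a probability measure $\pi$. If $m$ is supported on $[-\eps_0,\eps_0]$, then $\pi$ is supported on $[0,\eps_0]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For an output $y$ let $u=1/(1+e^y)$, which is uniform on $(0,1)$ under $Q$. The likelihood ratio is $e^a/(1+(e^a-1)u)^2$. Hence $e^{-L/2}$ is uniform on $[e^{-a/2},e^{a/2}]$ under $Q$, and $m_a$ has constant density $1/(4\sinh(a/2))$ on $[-a,a]$. Part 1 follows by substituting $x=\ell_\gamma(s)$ in (\ref{eq:subsample}), using $ds/dx=e^{x-s}/\gamma$ and $\gamma e^{s-x}=1-(1-\gamma)e^{-x}$.

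Part 2 is Khintchine's representation. Slicing an even unimodal density horizontally writes it as a positive mixture of indicators of intervals $[-a,a]$, and an atom at zero corresponds to $a=0$. Integrating $e^{s/2}$ shows that $\pi$ has mass one. The converse and the claim about supports are immediate.
\end{proof}

We will also use the known result for one step, and include its short proof.

\begin{lemma}\label{lem:one}
If $m$ is an even Hellinger measure, then $\Delta_{m^\gamma}\ge0$ on $[0,\infty)$.
\end{lemma}

\begin{proof}
Let $\alpha\ge1$ and $q=1-\gamma$. If $\alpha q\ge1$ then $H_\alpha(Q\|P_\gamma)=0$. Otherwise,
\[
H_\alpha(P_\gamma\|Q)=\gamma H_{(\alpha-q)/\gamma}(P\|Q),\qquad
H_\alpha(Q\|P_\gamma)=(1-\alpha q)H_{\alpha\gamma/(1-\alpha q)}(Q\|P).
\]
The second expression has the smaller prefactor. It has the larger order, since $\alpha\gamma^2-(\alpha-q)(1-\alpha q)=q(\alpha-1)^2$. The claim follows because the divergence is symmetric in $P,Q$ and nonincreasing in its order.
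\end{proof}

\section{No Worst-case Pair of Datasets without Unimodality}\label{sec:necessary}

In this section we prove necessity. The idea is to combine a step of large rate with a step of small rate. The second step then acts on the Hellinger measure of the first as a derivative.

\begin{proposition}\label{prop:necessary}
Let $\M$ be symmetric with Hellinger measure $m$, and suppose that $\E_Q[(dP/dQ)^3]<\infty$. Let $O\subseteq(0,\infty)$ be an open interval. For all sufficiently small $\gamma$, the schedule $(1,\gamma)$ has the following properties.
\begin{enumerate}
\item If $m$ does not have a nonincreasing density on $O$, then $\delta_A>\delta_R$ somewhere in $O$.
\item If $m$ does not have a nondecreasing density on $O$, then $\delta_R>\delta_A$ somewhere in $O$.
\end{enumerate}
\end{proposition}

Both hypotheses hold when $O$ contains an atom of $m$. For small $\gamma$ the curves of the Laplace mechanism therefore cross near $\eps=a$. For the discrete Gaussian mechanism, the number of crossings tends to infinity as $\gamma\to0$.

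\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
Let $\varphi\ge0$ be smooth with compact support in $O$, and set
\[
T(y)=\int\varphi(x)\bigl(F_m(x+y)-F_m(x-y)\bigr)\,dx,\qquad R(z)=\sqrt z\,T(\ln z).
\]
Write $X=dP/dQ$. Since $F_m$ is even,
\[
\int\varphi\,\Delta_{m*m^\gamma}=\int T\,dm^\gamma=\E_Q\,R\bigl(1+\gamma(X-1)\bigr).
\]
Differentiating twice and using (\ref{eq:ode}), we get $R''(z)=z^{-3/2}W(\ln z)$, where
\[
W(y)=T''(y)-\tfrac14T(y)=\int\bigl(\varphi(s+y)-\varphi(s-y)\bigr)\,m(ds).
\]
Thus $R(1)=R''(1)=0$ and $R'''(1)=2\int\varphi'\,dm$. Moreover $R'''$ is bounded and continuous on $[1/2,\infty)$. As $\E_Q[X-1]=0$, Taylor's theorem and dominated convergence give
\[
\lim_{\gamma\to0}\gamma^{-3}\int\varphi\,\Delta_{m*m^\gamma}=\frac{\E_Q[(X-1)^3]}{3}\int\varphi'\,dm .
\]
The third moment is positive, because $m$ is even and $P\ne Q$:
\[
\E_Q[(X-1)^3]=\int e^s\bigl(2\sinh(s/2)\bigr)^3m(ds)=\int\sinh(s)\bigl(2\sinh(s/2)\bigr)^3m(ds)>0.
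\]
Now $m$ has a nonincreasing density on $O$ exactly when $\int\varphi'\,dm\ge0$ for all such $\varphi$. In part 1 we can therefore choose $\varphi$ that makes the limit negative, and (\ref{eq:gap}) gives the claim. Part 2 is the same with the signs reversed.
\end{proof}

\begin{proof}[Proof of necessity in Theorems~\ref{thm:two} and~\ref{thm:many}]
Suppose that $m$ is not unimodal, and take $O=(0,\infty)$. The first hypothesis of Proposition~\ref{prop:necessary} holds. So does the second, since a nonzero finite measure on $O$ cannot have a nondecreasing density. Fix a small $\gamma$ and two values of $\eps$ at which $\delta_R-\delta_A$ has opposite signs.

For fixed $\eps$, both curves are continuous functions of the schedule on $[0,1]^k$, and steps of rate zero have no effect. Hence no schedule close enough to $(1,\gamma,0,\dots,0)$ has a worst-case pair. Such schedules include ones with all rates rational and in $(0,1)$, which covers the WOR case. In the setting of Theorem~\ref{thm:many}, all rates after the first are admissible if $\gamma$ was chosen small enough.
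\end{proof}

\section{Worst-case Pair of Datasets for Two Steps}\label{sec:two}

The inequality $\Delta_\mu\ge0$ on $[0,\infty)$ is not preserved by convolution in general. The next proposition gives conditions on the shapes of the two factors under which it is. It is the main step of the paper.

\begin{proposition}\label{prop:step}
Let $\mu$ be a finite measure with a bounded unimodal density, and suppose that $\Delta_\mu\ge0$ on $[0,\infty)$. Let $b,c>0$, and let $g\ge0$ be nonincreasing on $[-b,c]$ and zero elsewhere, with $\int g(s)\sinh(s/2)\,ds=0$. Then $\Delta_{\mu*g}\ge0$ on $[0,\infty)$.
\end{proposition}

\begin{proof}
Fix $t>0$. Let $h=\mu*\one_{[-t,t]}$ and $F=F_h$. The function $h$ is Lipschitz, so $F$ is twice continuously differentiable. If $\mu$ has mode $s_0$, then $h'(x)=\mu(x+t)-\mu(x-t)$ is nonnegative for $x<s_0-t$, nonincreasing for $|x-s_0|<t$, and nonpositive for $x>s_0+t$. So $h$ is unimodal. Since $\Delta_\mu$ is odd,
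\begin{equation}\label{eq:reflect}
F(-x)-F(x)=\int_{|x-t|}^{x+t}\Delta_\mu\ge0\qquad(x\ge0).
\end{equation}

\emph{Reduction to a pointwise inequality.}
Write $g=\int\one_{[-b,w]}\,\rho(dw)$ almost everywhere, for a finite positive measure $\rho$ on $(-b,c]$. As $F'(x)=F_\mu(x+t)-F_\mu(x-t)$, we have
\[
\Delta_{\mu*g}(t)=-\int F'(-s)g(s)\,ds=\int\bigl(F(-w)-F(b)\bigr)\,\rho(dw).
\]
The assumption on $g$ says that $\int(\cosh(w/2)-\cosh(b/2))\,\rho(dw)=0$. We may therefore replace $F$ in the last display by
\[
J(x)=F(x)+\lambda\cosh(x/2)
\]
for any real $\lambda$. It suffices to find $\lambda$ such that $J(x)\ge J(b)$ for all $x\le b$.

\emph{Choice of $\lambda$.}
The quotient
\[
\frac{F(x)-F(b)}{\cosh(b/2)-\cosh(x/2)},\qquad 0\le x<b,
\]
extends continuously to $x=b$ with value $-2F'(b)/\sinh(b/2)$. Let $\lambda$ be its minimum over $[0,b]$, attained at $x_0$. Then $J\ge J(b)$ on $[0,b]$, and hence on $[-b,b]$ by (\ref{eq:reflect}). Also $J(x_0)=J(b)$ and $J'(x_0)=0$. If $x_0<b$, the derivative vanishes because $x_0$ is an interior minimum of $J$ on $[-b,b]$. If $x_0=b$, it vanishes by the value of $\lambda$.

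\emph{The points to the left of $-b$.}
Suppose that $J(-w)<J(b)$ for some $w>b$. By (\ref{eq:reflect}), $J(w)<J(b)$ as well. The mean value theorem gives points $p_1\in(-w,-b)$, $p_2\in(-b,x_0)$ and $p_3\in(b,w)$ such that $V(x)=e^{x/2}J'(x)$ satisfies
\[
V(p_1)>0,\qquad V(p_2)\le0,\qquad V(x_0)=0,\qquad V(p_3)<0.
\]
So $V'$ is negative somewhere in $(p_1,p_2)$, nonnegative somewhere in $(p_2,x_0)$, and negative somewhere in $(x_0,p_3)$. In particular $\{V'<0\}$ is not an interval.

On the other hand, direct differentiation gives $V'(x)=e^xU(x)$, where
\[
U(x)=\frac\lambda4+\frac12\int_x^\infty e^{-s/2}h(s)\,ds-e^{-x/2}h(x).
\]
The function $U$ is locally Lipschitz, and $U'(x)=-e^{-x/2}h'(x)$ almost everywhere. Since $h$ is unimodal, $U$ is first nonincreasing and then nondecreasing. Hence $\{U<0\}$ is an interval, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
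Condition 2 implies condition 1, which implies condition 3 by Section~\ref{sec:necessary}. Conditions 3 and 4 are equivalent by Lemma~\ref{lem:logistic}. It remains to derive condition 2 from $m=\int m_a\,\pi(da)$. For any schedule, linearity gives
\begin{equation}\label{eq:mix}
\Delta_{m^{\gamma_1}*\dots*m^{\gamma_k}}=\int\Delta_{m_{a_1}^{\gamma_1}*\dots*m_{a_k}^{\gamma_k}}\;\pi(da_1)\cdots\pi(da_k).
\end{equation}
Let $k=2$. If some $a_i$ is zero, the integrand is nonnegative on $[0,\infty)$ by Lemma~\ref{lem:one}. Otherwise apply Proposition~\ref{prop:step} with $\mu=m_{a_1}^{\gamma_1}$ and $g=m_{a_2}^{\gamma_2}$. Its hypotheses hold by Lemmas~\ref{lem:logistic} and~\ref{lem:one} and by (\ref{eq:balance}).
\end{proof}

\section{Worst-case Pair of Datasets for Any Number of Steps}\label{sec:many}

To iterate Proposition~\ref{prop:step} we need the partial convolutions to be unimodal. This is not automatic, because the densities in Lemma~\ref{lem:logistic} are not log-concave when $\gamma<1$. It is the only place where admissibility is needed.

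\begin{lemma}\label{lem:unimodal}
If $0<a_i\le\eps_0$ and each $\gamma_i$ is admissible for $\eps_0$, then $m_{a_1}^{\gamma_1}*\dots*m_{a_k}^{\gamma_k}$ has a bounded unimodal density.
\end{lemma}

We first check that each factor, translated to start at zero, is log-concave on a logarithmic scale. This is the condition known as multiplicative strong unimodality \cite{CT98}. We then use a size-biasing identity, in the spirit of the proofs that self-decomposable laws are unimodal \cite{Wol71,Yam78}.

\begin{proof}
\emph{One factor.}
Drop the index $i$, and let $q=1-\gamma$, $b=-\ell_\gamma(-a)$ and $c=\ell_\gamma(a)$. Translate $m_a^\gamma$ by $b$ and normalize it to a probability density $g$ on $[0,b+c]$. We claim that
\[
-\frac{yg'(y)}{g(y)}=\frac32\cdot\frac{qy}{e^{y-b}-q}
\]
is nondecreasing. This is trivial if $\gamma=1$. Otherwise its derivative has the sign of $1-qe^{b-y}-y$, which decreases in $y$ because $qe^b<1$. So it is enough to check the right endpoint, where the condition reads
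\begin{equation}\label{eq:admissible}
\ell_\gamma(a)-\ell_\gamma(-a)\le1-qe^{-c}=\ell_\gamma'(a).
\end{equation}
By convexity the left side is at most $2a\,\ell_\gamma'(a)$, which settles the case $a\le1/2$. In the remaining case, $z=\gamma e^a/q$ satisfies $z\le2e^{-2a}$, and
\[
\ell_\gamma(a)-\ell_\gamma(-a)=\ln\frac{1+z}{1+ze^{-2a}}\le\ln\frac{1+z}{1+z^2/2}\le\frac z{1+z}=\ell_\gamma'(a).
\]
The last inequality holds because $\ln(1+z)-z/(1+z)$ and $\ln(1+z^2/2)$ vanish at zero and have derivatives $z/(1+z)^2\le z/(1+z^2/2)$. This proves (\ref{eq:admissible}) and the claim. Equivalently, $p(r)=e^rg(e^r)$ is a log-concave density on $\R$.

\emph{Smoothing.}
For $\eta>0$, convolve each such $p_i$ with $\mathcal N(0,\eta)$, multiply by $e^{-\eta r^2}$, and normalize. Convolution preserves log-concavity, so the new $p_i$ is smooth and positive with $(\ln p_i)''\le-2\eta$. The corresponding $g_i(y)=p_i(\ln y)/y$, extended by zero to $y\le0$, is a Schwartz function. Moreover
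\[
\psi_i(y)=\frac{(yg_i(y))'}{g_i(y)}=(\ln p_i)'(\ln y)
\]
decreases strictly from $+\infty$ to $-\infty$ on $(0,\infty)$. As $\eta\to0$ the smoothed laws converge weakly to the original ones, and weak limits of unimodal laws are unimodal \cite[Chapter 1]{DJ88}. Boundedness of the original convolution is clear, so it suffices to prove unimodality for the smoothed densities.

\emph{Induction.}
We show that the derivative of $f=g_1*\dots*g_k$ is positive on $(0,s)$ and negative on $(s,\infty)$ for some $s>0$. For $k=1$ this follows from $g_1'=(\psi_1-1)g_1/y$. For $k\ge2$, let $f_i$ be the convolution with the $i$th factor omitted, and let $s_i$ be its mode, given by the induction hypothesis. Differentiating the identity $xf=\sum_i(yg_i)*f_i$ twice gives
\[
xf''(x)+2f'(x)=\sum_{i=1}^k\int_0^x\psi_i(y)\,g_i(y)f_i'(x-y)\,dy .
\]
Let $x>0$ be a zero of $f'$. Then $\int_0^xg_i(y)f_i'(x-y)\,dy=0$ for each $i$, which forces $y_i=x-s_i>0$. Consequently
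\[
xf''(x)=\sum_{i=1}^k\int_0^x\bigl(\psi_i(y)-\psi_i(y_i)\bigr)\,g_i(y)f_i'(x-y)\,dy<0,
\]
since $f_i'(x-y)$ has the sign of $y-y_i$ and $\psi_i(y)-\psi_i(y_i)$ has the opposite sign. Every critical point of $f$ in $(0,\infty)$ is thus a strict local maximum, so there is at most one. There is one, because $f$ is positive on $(0,\infty)$ and tends to zero at both ends.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Necessity was shown in Section~\ref{sec:necessary}. For sufficiency, by (\ref{eq:mix}) and Lemma~\ref{lem:logistic} we need only consider logistic factors with $a_i\le\eps_0$. Discard those with $a_i=0$, and put the factor with an inadmissible rate, if there is one, last. Let $\mu_j$ be the convolution of the first $j$ factors. Lemma~\ref{lem:one} gives $\Delta_{\mu_1}\ge0$ on $[0,\infty)$. By Lemma~\ref{lem:unimodal}, every $\mu_j$ before the last has a bounded unimodal density. Proposition~\ref{prop:step} therefore carries the inequality from $\mu_j$ to $\mu_{j+1}$, and (\ref{eq:gap}) finishes the proof.
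\end{proof}

The sufficiency proofs do not need the same mixing measure $\pi$ in every step. They apply equally when the steps use different mechanisms or noise scales within the class.

\section{Long Compositions at a Fixed Sampling Rate}\label{sec:long}

We now fix one rate $\gamma\in(0,1)$ and let $k$ grow. It is noted in \cite{LRKS24} that the two curves of the Laplace mechanism approach each other, as the central limit theorem suggests. That does not determine their order. We show that they are eventually ordered exactly, at all $\eps\ge0$ at once. Recall that a distribution is \emph{non-lattice} if it is not supported on an arithmetic progression.

\begin{theorem}\label{thm:long}
Let $\M$ be symmetric and $\eps_0$-DP, let $\gamma\in(0,1)$, and suppose that $\ell_\gamma(L)$ is non-lattice. There is a $k_0$ such that, for all $k\ge k_0$, the $k$-fold composition at rate $\gamma$ satisfies $\delta_R(\eps)\ge\delta_A(\eps)$ for all $\eps\ge0$.
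\end{theorem}

The hypothesis holds whenever $L$ has a continuous part. So the theorem covers the Laplace mechanism, and every pure DP mechanism with a unimodal Hellinger measure, whether or not $\gamma$ is admissible. The two curves agree at $\eps=0$, so exponential estimates are too coarse near that point. There we use the following result.

\begin{theorem}[Petrov \cite{Pet65}]\label{thm:petrov}
Let $Y_1,Y_2,\dots$ be i.i.d., bounded and non-lattice, and let $\psi(t)=\ln\E e^{tY_1}$. Uniformly for $t$ in compact subsets of $(0,\infty)$,
\[
\Pr\Bigl[\sum_{i\le k}Y_i\ge k\psi'(t)\Bigr]=(1+o(1))\,\frac{e^{k(\psi(t)-t\psi'(t))}}{t\sqrt{2\pi k\psi''(t)}} .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Take $\eps_0$ to be the essential supremum of $|L|$. The support of $\mu=m^\gamma$ has endpoints $-b=\ell_\gamma(-\eps_0)$ and $c=\ell_\gamma(\eps_0)$. We have $b<c$, since $e^{c-b}=1+2\gamma(1-\gamma)(\cosh\eps_0-1)$. Thus $\Delta_\mu$ is positive on $(b,c)$. It has compact support, and it is nonnegative on $[0,\infty)$ by Lemma~\ref{lem:one}.

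Let $\Lambda(\theta)=\ln\int e^{\theta s}\mu(ds)$, which is strictly convex with $\Lambda(\pm1/2)=0$. Integration by parts and (\ref{eq:ode}) give
\begin{equation}\label{eq:renyi}
e^{\Lambda(\theta)}-e^{\Lambda(-\theta)}=2\bigl(\theta^2-\tfrac14\bigr)\int_0^\infty\sinh(\theta x)\,\Delta_\mu(x)\,dx .
\end{equation}
So $\Lambda(\theta)-\Lambda(-\theta)$ is negative for $0<\theta<1/2$ and positive for $\theta>1/2$. Put $\kappa_R=\Lambda'(1/2)$ and $\kappa_A=-\Lambda'(-1/2)>0$. Differentiating (\ref{eq:renyi}) at $0$ and at $1/2$ shows that $\Lambda'(0)<0$ and $\kappa_A<\kappa_R$.

Let $S$ be the total privacy loss, and write $\mathsf P=P_\gamma^k$ and $\mathsf Q=Q^k$. The mean of $S/k$ is $\kappa_R$ under $\mathsf P$ and $-\kappa_A$ under $\mathsf Q$.

\emph{Small $\eps$.}
Choose $\tau_0>0$ with $[-\tau_0,\tau_0]\subset(\Lambda'(0),\kappa_R)$. For $|x|\le k\tau_0$, the solution $\theta$ of $\Lambda'(\theta)=x/k$ lies in a fixed compact subset of $(0,1/2)$. For almost every $x$,
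\[
2F_{\mu^{*k}}'(x)=e^{x/2}\,\mathsf Q[S\ge x]-e^{-x/2}\,\mathsf P[S\le x].
\]
Apply Theorem~\ref{thm:petrov} to $S$ under $\mathsf Q$ with $t=1/2+\theta$, and to $-S$ under $\mathsf P$ with $t=1/2-\theta$. The ratio of the first term to the second is $(1+o(1))(1/2-\theta)/(1/2+\theta)$, uniformly for $|x|\le k\tau_0$. For large $k$ the Lipschitz function $F_{\mu^{*k}}$ therefore decreases on $[-k\tau_0,k\tau_0]$. This proves the claim for $\eps\le k\tau_0$.

\emph{Large $\eps$.}
Both curves are nonincreasing, and $\delta_A(kb)=0$. By compactness it suffices to find, for each $\tau\in[\tau_0,b]$, an $\eta>0$ such that
\begin{equation}\label{eq:local}
\delta_R(k(\tau+\eta))\ge\delta_A(k(\tau-\eta))\qquad\text{for all large }k.
\end{equation}
Let $I(\sigma)=\sup_\theta(\theta\sigma-\Lambda(\theta))$. It is lower semicontinuous, and continuous on $(-b,c)$. The Cram\'er rate function of $S/k$ is $I(\sigma)-\sigma/2$ under $\mathsf P$ and $I(\sigma)+\sigma/2$ under $\mathsf Q$. We distinguish three cases.

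First let $\tau\le\kappa_A$. We claim that $I(\tau)>I(-\tau)$. Take $\theta\in[-1/2,1/2)$ with $\Lambda'(\theta)=-\tau$. If $\theta\ge0$, then $I(\tau)>\theta\tau-\Lambda(\theta)\ge I(-\tau)$. If $\theta<0$, then
\[
I(\tau)\ge-\theta\tau-\Lambda(-\theta)\ge-\theta\tau-\Lambda(\theta)=I(-\tau).
\]
The second inequality is strict unless $\theta=-1/2$, and in that case the first is strict because $\tau=\kappa_A\ne\kappa_R$. Now the Chernoff bound and Cram\'er's theorem give
\begin{align*}
1-\delta_R(k\sigma)&=\mathsf P[S\le k\sigma]+e^{k\sigma}\mathsf Q[S>k\sigma]\le2e^{-k(I(\sigma)-\sigma/2)}&&(0<\sigma<\kappa_R),\\
1-\delta_A(k\sigma)&\ge\mathsf Q[S\ge-k\sigma]=e^{-k(I(-\sigma)-\sigma/2)+o(k)}&&(0<\sigma<\kappa_A).
\end{align*}
By continuity of $I$, (\ref{eq:local}) holds for small $\eta$.

For the other two cases we use
\begin{equation}\label{eq:tails}
\delta_A(k(\tau-\eta))\le\mathsf Q[S\le-k(\tau-\eta)],\qquad
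\delta_R(k(\tau+\eta))\ge(1-e^{-k\eta})\,\mathsf P[S\ge k(\tau+2\eta)].
\end{equation}
If $\kappa_A<\tau<\kappa_R$ and $\eta$ is small, these bounds tend to $0$ and $1$ by the law of large numbers.

Finally let $\kappa_R\le\tau\le b$, and take $\theta\ge1/2$ with $\Lambda'(\theta)=\tau$. Then
\[
I(-\tau)\ge\theta\tau-\Lambda(-\theta)\ge\theta\tau-\Lambda(\theta)=I(\tau),
\]
and as before one of the inequalities is strict. The function $I$ is continuous at $\tau<c$ and lower semicontinuous at $-\tau$. So for small $\eta$ the first probability in (\ref{eq:tails}) decays at a strictly larger exponential rate than the second. This proves (\ref{eq:local}).
\end{proof}

\textbf{Randomized response\quad}
The non-lattice hypothesis cannot be dropped. We show this with the example that \cite{LRKS24} analyze for $k=2$.

\begin{proposition}
Let $Q=(3/4,1/4)$, $P=(1/4,3/4)$ and $\gamma=1/2$. The set of $k$ for which the $k$-fold composition has no worst-case pair of datasets has positive lower density.
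\end{proposition}

\begin{proof}
The measure $\mu=m^\gamma$ has mass $\sqrt{3/8}$ at $-\ln(3/2)$ and mass $\sqrt{1/8}$ at $\ln2$. At $\eps=k\ln(3/2)$ we have $\delta_R>0=\delta_A$. The curves therefore cross whenever $F_{\mu^{*k}}'(0)>0$.

Define $\Lambda$ as above and let $\theta\in(-1/2,1/2)$ be its minimizer, so that $3^\theta=\sqrt3\ln(3/2)/\ln2$. Then $p_k(s)=e^{\theta s-k\Lambda(\theta)}\mu^{*k}(\{s\})$ is the law of a mean-zero random walk after $k$ steps. It lives on $u_k+\mathbb Z\ln3$, where $u_k\in(0,\ln3)$ is the residue of $k\ln2$ modulo $\ln 3$. We have
\[
2e^{-k\Lambda(\theta)}F_{\mu^{*k}}'(0)=\sum_s\operatorname{sign}(s)\,e^{-|s|/2-\theta s}\,p_k(s).
\]
By the local limit theorem, $\sqrt k\,p_k(s)$ is uniformly bounded, and it tends to a constant $C>0$ uniformly over lattice points in any bounded set. Summing two geometric series, $\sqrt k$ times the right side is $C\,G(u_k)+o(1)$, where
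\[
G(u)=\frac{e^{-(1/2+\theta)u}}{1-3^{-1/2-\theta}}-\frac{e^{(1/2-\theta)u}}{3^{1/2-\theta}-1}.
\]
The inequality $G(0)>0$ is equivalent to $3^\theta<2/\sqrt3$, and hence to $27/8<4$. So $G$ is bounded below by a positive constant on some interval $[0,u]$ with $u>0$. Since $\ln2/\ln3$ is irrational, the $u_k$ are equidistributed, and they visit this interval with positive density.
\end{proof}

\section{Discussion}

The crossing found in \cite{LRKS24} comes from the shape of the privacy loss distribution, and boundedness of the loss is not its cause. For two steps of a symmetric mechanism with a finite third moment, and for any number of steps when $\eps_0\le1/2$, unimodality of the Hellinger measure is exactly what guarantees a worst-case pair at all sampling rates.

Our results have three limitations. First, the necessity argument uses unequal rates. We do not characterize the mechanisms that keep a worst-case pair when all rates are equal. Second, the threshold $k_0$ in Theorem~\ref{thm:long} is not explicit. Third, we do not prove sufficiency in general for $k\ge3$ when two or more rates are inadmissible. We expect that it holds.

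\begin{conjecture}\label{conj:logistic}
Every composition of subsampled logistic mechanisms, with arbitrary shifts and rates, satisfies $\delta_R(\eps)\ge\delta_A(\eps)$ for all $\eps\ge0$.
\end{conjecture}

By (\ref{eq:mix}), Conjecture~\ref{conj:logistic} would extend Theorem~\ref{thm:two} to all $k\geq 2$. It would also imply the Gaussian statement in \cite[Conjecture 12]{LRKS24}, of which this paper gives only the case $k\le2$.

For implementers, logistic noise in the range of Theorem~\ref{thm:many} can be accounted for exactly with the remove pair alone. An accountant that accepts general schedules must compute both directions for any mechanism whose Hellinger measure is not unimodal. This includes every symmetric mechanism with discrete outputs that meets the moment condition, however closely it approximates a continuous one.

\begin{thebibliography}{MPST21}

\bibitem[CJS24]{CJS24}
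R.~Chourasia, U.~Javaid, and B.~Sikdar.
Laplace transform interpretation of differential privacy.
arXiv:2411.09142, 2024.

\bibitem[CKS20]{CKS20}
C.~Canonne, G.~Kamath, and T.~Steinke.
The discrete Gaussian for differential privacy.
In \emph{NeurIPS}, 2020.

\bibitem[CPA26]{CPA26}
Y.-W.~Chen, A.~Pandey, and J.~Awan.
Optimal conversion from zero-concentrated to Gaussian differential privacy.
arXiv:2611.01218, 2026.

\bibitem[CT98]{CT98}
I.~Cuculescu and R.~Theodorescu.
Multiplicative strong unimodality.
\emph{Australian \& New Zealand Journal of Statistics}, 40(2), 1998.

\bibitem[DJ88]{DJ88}
S.~Dharmadhikari and K.~Joag-Dev.
\emph{Unimodality, Convexity, and Applications}.
Academic Press, 1988.

\bibitem[GLW21]{GLW21}
S.~Gopi, Y.~T.~Lee, and L.~Wutschitz.
Numerical composition of differential privacy.
In \emph{NeurIPS}, 2021.

\bibitem[KJH20]{KJH20}
A.~Koskela, J.~J\"alk\"o, and A.~Honkela.
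Computing tight differential privacy guarantees using FFT.
In \emph{AISTATS}, 2020.

\bibitem[LRKS24]{LRKS24}
C.~J.~Lebeda, M.~Regehr, G.~Kamath, and T.~Steinke.
Avoiding pitfalls for privacy accounting of subsampled mechanisms under composition.
arXiv:2405.20769, 2024.

\bibitem[MPST21]{MPST21}
X.~Mu, L.~Pomatto, P.~Strack, and O.~Tamuz.
From Blackwell dominance in large samples to R\'enyi divergences and back again.
\emph{Econometrica}, 89(1), 2021.

\bibitem[MTZ19]{MTZ19}
I.~Mironov, K.~Talwar, and L.~Zhang.
R\'enyi differential privacy of the sampled Gaussian mechanism.
arXiv:1908.10530, 2019.

\bibitem[Pet65]{Pet65}
V.~V.~Petrov.
On the probabilities of large deviations for sums of independent random variables.
\emph{Theory of Probability and its Applications}, 10(2), 1965.

\bibitem[SMM19]{SMM19}
D.~M.~Sommer, S.~Meiser, and E.~Mohammadi.
Privacy loss classes: The central limit theorem in differential privacy.
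\emph{Proceedings on Privacy Enhancing Technologies}, 2019(2).

\bibitem[Tor91]{Tor91}
E.~Torgersen.
\emph{Comparison of Statistical Experiments}.
Cambridge University Press, 1991.

\bibitem[Wol71]{Wol71}
S.~J.~Wolfe.
On the unimodality of $L$ functions.
\emph{Annals of Mathematical Statistics}, 42(3), 1971.

\bibitem[Yam78]{Yam78}
M.~Yamazato.
Unimodality of infinitely divisible distribution functions of class $L$.
\emph{Annals of Probability}, 6(4), 1978.

\bibitem[ZDW22]{ZDW22}
Y.~Zhu, J.~Dong, and Y.-X.~Wang.
Optimal accounting of differential privacy via characteristic function.
In \emph{AISTATS}, 2022.

\end{thebibliography}

\end{document}
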